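# Sharp Real-Root Counts for Smoothed Polynomial Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

A random polynomial boundary of degree $d$ can cross a short interval at rate $\kappa Rd^{3/2}$ when its coefficients are independent, lie in $[-R,R]$, and have densities at most $\kappa$. That rate is known to be sharp at a point. We ask how many crossings one such law can produce on the whole line. For fixed $\kappa R>1/2$, the largest expected number of real roots is $(2/\pi^2+o(1))\log^2d$, in place of Kac's $(2/\pi)\log d$. Uniformly over all smaller noise levels, it is asymptotic to
$$\frac{2}{\pi^2}\log^2d+d\,\Phi\!\left(\frac{\log(2\kappa R)}{d}\right),$$
where $\Phi$ is explicit in complete elliptic integrals. If independence is weakened to a bound on conditional densities, the first term exactly doubles. The threshold for keeping all roots real is $\kappa R=e^{2Gd/\pi}$ up to polynomial factors, where $G$ is Catalan's constant. For moderate noise we also find the worst-case count in every interval, and one explicit law attains all these counts simultaneously. The results extend to Gaussian smoothing and to monic boundaries.

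## 1 Introduction

In data-driven algorithm design, a loss often jumps where a random polynomial vanishes. The chance of a jump in a short interval controls regret (Balcan et al., 2018, 2026). The total number of jumps controls how many pieces an exact representation of the loss must store.

Dewasurendra (2026) determined the first quantity for monic polynomials with independent coefficients supported on $[-R,R]$ and with densities at most $\kappa$. For every interval $I$,
$$\mathbb P\{\text{a root lies in }I\}\le\sqrt{2d}\,\kappa\{1+R(d-1)\}|I|.\tag{1}$$
The proof bounds the flux of coefficient mass across a moving hyperplane. A law with carefully shifted means attains the rate $\kappa Rd^{3/2}$, but only on very short intervals next to $t=1$.

How much of this worst-case flux can a single law sustain? Integrating the local form of the flux bound allows $O(\kappa R\sqrt d\log d)$ real roots. Jensen's formula reduces this to $O(\log^2d)$ for fixed $\kappa R$, as in Ergür et al. (2022). Centered uniform coefficients give only $(2/\pi+o(1))\log d$ roots (Kac, 1948). The non-centered ensembles analyzed by Ibragimov and Maslova (1971) and Do (2021) also give $O(\log d)$.

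We determine the answer with its leading constant. The results are the following.

- For fixed $\kappa R>1/2$, the largest expected number of real roots is
$$\left(\frac2{\pi^2}+o(1)\right)\log^2d.\tag{2}$$
At $\kappa R=1/2$ the only admissible law is uniform. Thus any fixed freedom to move the means changes the order of Kac's law.
- One asymptotic formula covers every larger value of $\kappa R$. It passes from (2) to a positive fraction of real roots. It reaches $d$ near $\kappa R=(1.7916\ldots)^d$.
- If each coefficient has density at most $\kappa$ given the others, the constant in (2) becomes $4/\pi^2$. Independence is worth exactly a factor of two.
- For moderate noise, the sustainable number of roots per unit hyperbolic length is $2/\pi^2$ times the logarithm of the local signal-to-noise ratio.

Counting zeros through $\log|P|$ is classical, and the order of the upper bound in (2) is not new. The constant $e^{2G/\pi}$ already occurs in Beckermann's (2000) work on the conditioning of real Vandermonde and Krylov matrices. Our contributions are the extremal laws, the sharp constants, the local density, and the whole curve $\Phi$.

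## 2 The Smoothed Root Count

We first make every coefficient random. Section 6 returns to monic polynomials. Write
$$P(t)=\sum_{j=0}^d\alpha_jt^j,\qquad\alpha\in[-R,R]^{d+1},$$
and let $N(I)$ count its roots in $I\subseteq\mathbb R$ with multiplicity. We consider two classes of laws.

- In $\mathcal D_{1/2}$, the coefficients are independent with densities at most $\kappa$.
- In $\mathcal D_1$, each coefficient has conditional density at most $\kappa$ given all the others.

Thus $\mathcal D_{1/2}\subseteq\mathcal D_1$. The index $\gamma\in\{1/2,1\}$ will turn out to be a signal-to-noise exponent. Put
$$\mathcal N_\gamma=\sup_{\mathcal D_\gamma}\mathbb EN(\mathbb R),\qquad\lambda=\log(2\kappa R),\qquad L=\log d,\qquad\Lambda=\lambda+L.$$
Scaling does not move roots, so we take $R=1$ and $\kappa=e^\lambda/2$ until Section 6. Throughout, $\lambda\ge\eta$ for a fixed $\eta>0$, the degree is sufficiently large, and unspecified constants depend only on $\eta$.

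Let $K(k)=\int_0^{\pi/2}(1-k^2\sin^2\phi)^{-1/2}d\phi$ and $K^*(k)=K(\sqrt{1-k^2})$. For $0\le s\le1$, define
$$\tau(s)=\frac1\pi\int_0^sK(k)\,dk,\qquad\theta(s)=\frac4{\pi^2}\int_0^sK^*(k)\,dk,\qquad\Phi(\tau(s))=\theta(s).\tag{3}$$
The classical values $\int_0^1K=2G$ and $\int_0^1K^*=\pi^2/4$ give $\tau(1)=2G/\pi$ and $\theta(1)=1$. Set $\Phi=1$ to the right of $2G/\pi$ and $\Phi=0$ to the left of zero.

The derivative $\Phi'=4K^*/(\pi K)$ is decreasing, so $\Phi$ is concave on $[0,\infty)$. The expansions $K=\pi/2+O(k^2)$ and $K^*=\log(1/k)+O(1)$ give
$$\Phi(x)=\frac8{\pi^2}\,x\log\frac1x+O(x)\qquad(x\downarrow0).\tag{4}$$

**Theorem 1 (Smoothed Kac formula).** *For $\gamma\in\{1/2,1\}$, uniformly over $\lambda\ge\eta$,*
$$\mathcal N_\gamma=\left(1+O\!\left(\frac{\log\log d}{\log d}\right)\right)\left\{\frac{4\gamma}{\pi^2}\log^2d+d\,\Phi\!\left(\frac\lambda d\right)\right\}.\tag{5}$$

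For example, independent coefficients with $\kappa R=d^a$ have worst-case count asymptotic to $(2+8a)\pi^{-2}\log^2d$. With $\kappa R=e^{xd}$, the worst-case fraction of real roots tends to $\Phi(x)$.

Theorem 3 treats $\lambda\le L^2$, and Theorem 8 treats the remaining range. In both upper bounds, smoothness enters through one lemma. Write
$$U(z)=\log|P(z)|-d\log^+|z|,\qquad w(t)=\log\left|\frac{1+t}{1-t}\right|.$$
The function $w$ is hyperbolic arclength on $(-1,1)$, and $w(1/t)=w(t)$.

**Lemma 2 (Logarithmic anti-concentration).** *For every law in $\mathcal D_\gamma$, every $z\in\mathbb C$, and every $x\ge0$,*
$$\mathbb P\{U(z)\le-\lambda-x\}\le e^{-x}.\tag{6}$$
*For real $t$ with $|w(t)|\le L+1$,*
$$\mathbb EU(t)\ge-\lambda+(1-\gamma)|w(t)|-C.\tag{7}$$

About $n=e^{|w(t)|}$ coefficients are active at $t$. Their means can contribute a signal of size $n$, while (7) gives noise of size at least $e^{-\lambda}n^{1-\gamma}$. The available signal-to-noise ratio is therefore $e^\lambda n^\gamma$.

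## 3 Local Root Density

For an interval $I\subseteq\mathbb R$, define
$$W_\gamma(I)=\frac2{\pi^2}\int_{I\cap\{|w|\le L\}}\bigl(\lambda+\gamma|w(t)|\bigr)\,|w'(t)|\,dt.\tag{8}$$
The function $|w|$ is monotone on each of the four components of $\mathbb R\setminus\{0,\pm1\}$. Hence
$$W_\gamma(\mathbb R)=\frac{4\gamma}{\pi^2}L^2+\frac8{\pi^2}\lambda L.\tag{9}$$

**Theorem 3 (Sharp local count).** *Suppose $\eta\le\lambda\le L^2$. Every law in $\mathcal D_\gamma$ satisfies, for every interval $I$,*
$$\mathbb EN(I)\le W_\gamma(I)+C\Lambda\log L.\tag{10}$$
*Conversely, there is one law in $\mathcal D_\gamma$ under which, with probability $1-O(\Lambda^{-5})$, the polynomial has at least $W_\gamma(I)-C\Lambda\log L$ sign changes in every interval $I$.*

For the upper bound, the map $z=\tanh(w/2)$ turns the unit disc into a strip of half-width $\pi/2$. Green's identity, applied to a tent-shaped test function, compares the real zeros with the increase of $\log|P|$ from the axis to the edge of the strip. Each unit of increase pays for $2/\pi^2$ zeros per unit length. The expected increase is at most about $\lambda+\gamma|w|$.

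This quantifies the saturation of (1). At distance of order $1/d$ from $t=1$, the flux bound permits order $\kappa R\sqrt d$ roots per unit hyperbolic length. The density in (8) is $(2/\pi^2)\log(2\kappa R\sqrt d)$ there.

The profile is also forced. If a sequence of laws has $\mathbb EN(\mathbb R)\sim W_\gamma(\mathbb R)$, then (10), applied to $I$ and to its complement, gives $\mathbb EN(I)=W_\gamma(I)+o(\Lambda L)$ uniformly in $I$.

## 4 Extremal Laws

An extremal law needs a center that oscillates as fast as possible while staying above the noise.

**Lemma 4 (Oscillating center).** *Suppose $\eta\le\lambda\le L^2$. There are a real polynomial $M(t)=\sum_{j=0}^dm_jt^j$ with $\max_j|m_j|=O(1/\Lambda)$ and a set $\mathcal T$ of $O(\Lambda^2)$ real points such that*
$$|M(t)|\ge\Lambda^7e^{-\lambda+(1-\gamma)|w(t)|}\max(1,|t|)^d\qquad(t\in\mathcal T).\tag{11}$$
*For every interval $I$, the values of $M$ along $\mathcal T\cap I$ change sign at least $W_\gamma(I)-C\Lambda\log L$ times.*

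The construction is explicit. On the unit disc, put
$$q(z)=\frac{1+z^2}{1-z^2},\qquad\zeta(z)=\log q(z)-20\log\Lambda,\qquad\Psi(x)=\frac{2\lambda x+\gamma x^2}{\pi^2},$$
and
$$A(z)=\Lambda^{18}e^{-\lambda}\,\frac{e^{(1-\gamma)\zeta}}{(1+e^{-\zeta})^2}\,\cos\bigl(\pi\Psi(\zeta)\bigr).\tag{12}$$
The quadratic phase makes $A$ grow almost as fast as bounded Taylor coefficients permit. We truncate its Taylor series at degree $d/2$ and add the reversed polynomial.

For $\gamma=1/2$, take $\alpha_j=m_j+e^{-\lambda}\xi_j$ with $\xi_j$ independent and uniform on $[-1,1]$. This law belongs to $\mathcal D_{1/2}$, since $e^{-\eta}+O(1/\Lambda)\le1$. For $|t|<1$ we have $\sum_jt^{2j}\le\cosh^2(w/2)\le e^{|w|}$. Together with reversal, this gives
$$\operatorname{Var}P(t)\le e^{-2\lambda+|w(t)|}\max(1,|t|)^{2d}.$$
By (11) and Chebyshev's inequality, $P$ and $M$ have the same signs on $\mathcal T$ with probability $1-O(\Lambda^{-12})$. This proves the lower bound of Theorem 3 for independent coefficients.

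For $\gamma=1$, the noise must nearly cancel at every test point while each coordinate remains conditionally smooth.

**Lemma 5 (Quiet noise).** *Let $H$ be an $r\times n$ matrix with entries in $[-1,1]$, and let $\beta>0$. Let $\xi$ have density proportional to $\exp(-\beta\|H\xi\|_\infty)$ on $[-1,1]^n$. Then every coordinate has conditional density at most $e^{2\beta}/2$ given the others, and $\mathbb E\|H\xi\|_\infty\le r/\beta$.*

Apply the lemma with $H_{t,j}=t^j/\max(1,|t|)^d$ for $t\in\mathcal T$, and with $\beta=\eta/4$. Set $\alpha=m+e^{2\beta-\lambda}\xi$. The conditional densities are at most $e^\lambda/2$, and $|\alpha_j|\le e^{-\eta/2}+O(1/\Lambda)\le1$. The signs on $\mathcal T$ survive unless $e^{2\beta}\|H\xi\|_\infty\ge\Lambda^7$. Markov's inequality bounds that probability by $O(\Lambda^{-5})$. This completes the lower bound of Theorem 3.

Marginal density bounds alone give no polylogarithmic count. Jacob and Nazarov (2024) construct polynomials with coefficients $\pm1$ and at least $c\sqrt d$ real roots. Multiplying one by a single uniform variable makes every marginal uniform.

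## 5 Exponentially Small Noise

When $\lambda$ is comparable to $d$, the degree itself limits oscillation. Roots placed on the real line must be removed from the unit circle. The optimal arrangement empties two arcs around $\pm1$.

For $0<k<1$, put
$$Q_k(z)=(1-z^2)^2+4k^2z^2,\qquad\Gamma_k=\{e^{iy}:|\sin y|\ge k\}.$$
Let $\rho_k$ on $\mathbb R$ and $\nu_k$ on $\Gamma_k$ be the measures
$$\frac{2\,|dz|}{\pi^2\sqrt{|Q_k(z)|}}.\tag{13}$$
Both have mass $4K^*(k)/\pi^2$, as shown in the supplement. A bar denotes normalization to mass one.

**Lemma 6 (Real-root inequality).** *For every polynomial of degree $d$ and every $0<s<1$,*
$$N(\mathbb R)\le d\,\theta(s)+\frac{4K^*(s)}{\pi K(s)}\left\{\int U\,d\bar\nu_s-\int U\,d\bar\rho_s-d\,\tau(s)\right\}.\tag{14}$$

This inequality is deterministic. Its right side describes a tangent line of $\Phi$. The proof uses the Schwarz–Christoffel map from the disc to a rectangle whose horizontal sides correspond to $\Gamma_s$. Discretizing the equality case gives a converse.

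**Lemma 7 (Robust sign changes).** *Let $1\le n\le d$ with $d-n$ even, and choose $s$ with $\theta(s)=n/d$. There is a real polynomial $M$ of degree $d$, with coefficients in $[-1,1]$, that has opposite signs at the endpoints of each of $n$ disjoint intervals. Every endpoint $t$ satisfies $|t|\le Cd^2$ and*
$$|M(t)|\ge d^{-C}e^{-d\tau(s)}\max(1,|t|)^d.\tag{15}$$

**Theorem 8 (Elliptic bounds).** *Every law in $\mathcal D_1$ satisfies*
$$\mathbb EN(\mathbb R)\le d\,\Phi\!\left(\frac{\lambda+\log(d+1)+1}d\right)\tag{16}$$
*and, for $x\ge0$,*
$$\mathbb P\left\{N(\mathbb R)>d\,\Phi\!\left(\frac{\lambda+\log(d+1)+x}d\right)\right\}\le2e^{-x/2}.\tag{17}$$
*Conversely, under some law in $\mathcal D_{1/2}$, the number of real sign changes is always at least*
$$d\,\Phi\!\left(\frac{\lambda-C\log d}d\right)-2.\tag{18}$$

**Corollary 9 (Real-rootedness threshold).** *Every law in $\mathcal D_1$ satisfies*
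$$\mathbb P\{N(\mathbb R)=d\}\le2\sqrt{2\kappa R(d+1)}\;e^{-Gd/\pi}.\tag{19}$$
*If $\kappa R\ge d^Ce^{2Gd/\pi}$, some law in $\mathcal D_{1/2}$ has $d$ distinct real roots with probability one.*

Indeed, (19) is trivial unless $x_*=2Gd/\pi-\lambda-\log(d+1)$ is positive. In that case let $x\uparrow x_*$ in (17). For the converse, the proof of (18) takes $n=d$.

## 6 Additive Noise and Monic Boundaries

The usual model of smoothed analysis fixes the noise law and lets an adversary choose the center. The worst-case count does not depend on that law to leading order.

**Corollary 10 (Additive noise).** *Let $\xi_j$ be iid with mean zero, variance one, and bounded density. Put $\alpha_j=m_j+\sigma\xi_j$. Uniformly over $0<\sigma\le1$,*
$$\sup_{\|m\|_\infty\le1}\mathbb EN(\mathbb R)\sim\frac2{\pi^2}\log^2d+d\,\Phi\!\left(\frac{\log(1/\sigma)}d\right).$$

We now return to the model of (1).

**Corollary 11 (Monic polynomials).** *Let $P(t)=t^d+\sum_{j<d}\alpha_jt^j$ with $R\ge1$, and impose the conditions of $\mathcal D_\gamma$ on the $d$ random coefficients. Then Theorem 3 and the upper bound in Theorem 1 hold unchanged. If $\kappa\le d^b$ for a fixed $b$, with no upper bound on $R$, then all of Theorem 1 holds, with constants depending also on $b$.*

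Consider $T$ online rounds, each with a loss whose discontinuities are roots of one such polynomial with independent coefficients. For fixed $\kappa$ and $R$, the cumulative loss has at most $(2/\pi^2+o(1))T\log^2d$ discontinuities on $\mathbb R$ in expectation. Independent copies of $\mathbf 1\{P\ge0\}$ under the extremal law attain this value, because different rounds almost surely share no root.

## 7 Related Work and Scope

Kac (1943, 1948) proved the logarithmic law for centered Gaussian and uniform coefficients. Söze (2017) proved an $O(\log d)$ bound on nonzero real roots for every iid law, so varying marginals are essential in (2). A common nonzero mean halves Kac's constant (Ibragimov and Maslova, 1971). Do (2021) and Do et al. (2026) treat general means on regions where the mean dominates the noise or is dominated by it. Our center changes sign at increasing frequency and falls under neither case. Schehr and Majumdar (2009) obtain many real roots from rapidly varying variances, whereas our independent laws use one noise level throughout.

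The closest upper bound we know is due to Ergür et al. (2022). For smoothed integer coefficients, they bound the expected number of roots near $[-1,1]$ by $O((\log d+u)\log d)$, where their uniformity parameter $u$ plays the role of $\lambda$. Their method, Jensen's formula on dyadic discs, goes back to Littlewood and Offord (1938). Theorem 1 shows that this order is attained for moderate noise and identifies the constant. It also gives the smaller order $\lambda\log(d/\lambda)$ when $\lambda=o(d)$ is nearly linear. Moroz (2021) relates root counts in similar discs to condition numbers. Wang et al. (2026) study interval hitting under conditional density bounds.

Beckermann (2000) proved that the least condition number of a positive definite Hankel matrix grows at exponential rate $4G/\pi$. He gave related bounds for real Vandermonde and Krylov matrices and discussed their consequences for real root finding. Corollary 9 is a probabilistic counterpart of that work. Beckermann and Townsend (2017) bound the numerical rank of such matrices through Zolotarev numbers.

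Several devices come from other settings. Building an extremal measure as an integral of equilibrium measures follows Buyarov and Rakhmanov (1999). Constrained condenser problems appear in Beckermann and Gryson (2010). The law in Lemma 5 is a truncated form of the $K$-norm mechanism of Hardt and Talwar (2010).

We do not determine the second-order term in (2) or the transition as $\kappa R\downarrow1/2$. For monic polynomials with $\lambda>L^2$ and superpolynomial $\kappa$, we prove only the upper bound.

## 8 Conclusion

Smoothed coefficients can concentrate one root at a rate linear in $\kappa R$, but the number of roots they can sustain depends only on $\log(\kappa R)$. A strip determines the sharp count for moderate noise, and a family of rectangles determines it for exponentially small noise. Together they give one asymptotic formula from $(2/\pi^2)\log^2d$ real roots up to $d$.

## A Pointers to the Supplement

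Appendix B proves Lemma 2 and the local upper bound. Appendix C proves the two lemmas behind the extremal laws. Appendix D contains the potential theory for Section 5. Appendix E proves Theorem 1 and Corollaries 10 and 11.

## B The Local Upper Bound

*Proof of Lemma 2.* Reversing the coefficients replaces $U(z)$ by $U(1/z)$ and preserves both classes. We may therefore assume $|z|\le1$.

Given the other coefficients, the event $|P(z)|\le e^{-\lambda-x}$ confines $\alpha_0$ to an interval of length at most $2e^{-\lambda-x}$. This proves (6). Integrating the tail gives
$$\mathbb EU(z)\ge-\lambda-1,\qquad\mathbb Ee^{-(U(z)+\lambda)/2}\le2.\tag{20}$$
The first inequality is (7) for $\gamma=1$.

For $\gamma=1/2$ we use the following theorem of Rudelson and Vershynin (2015). If independent variables have densities at most $\kappa$, then their linear combination with a unit coefficient vector has density at most $\sqrt2\kappa$. For $|t|<1$ and $|w(t)|\le L+1$,
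$$\sum_{j<d}t^{2j}\ge\frac12\min\left\{d,\frac1{1-t^2}\right\}\ge\frac18e^{|w(t)|}.$$
Thus $P(t)$ has density at most $4\kappa e^{-|w(t)|/2}$. The same tail integration proves (7). $\square$

Our upper bounds on expectations use bounded support only through
$$\mathbb E\log\max_{|z|\le r}|P(z)|\le\log\sum_{j=0}^dr^j.\tag{21}$$
By concavity of the logarithm, (21) needs only $\mathbb E|\alpha_j|\le1$.

*Proof of (10).* Real points with $|w(t)|>L$ lie within $3/d$ of $\pm1$. Apply Jensen's formula to the discs of radii $3/d$ and $6/d$ about $\pm1$. By (20) and (21), the expected number of such roots is $O(\Lambda)$.

The interval $I$ meets $(-1,1)$ in at most one interval and its exterior in at most two. By reversal, it suffices to count the zeros of $f(w)=P(\tanh(w/2))$ in an interval $[a,b]\subseteq[-L,L]$.

Write $w=x+iy$ with $|y|<\pi/2$, and put $v(w)=\mathbb E\log|f(w)|$. For $z=\tanh(w/2)$,
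$$\frac1{1-|z|}\le\frac2{1-|z|^2}=\frac{\cosh x+\cos y}{\cos y}\le\frac{2e^{|x|}}{\cos y}.$$
Let $h=\pi/2-1/\Lambda$. Equations (20) and (21) give
$$-\lambda-1\le v(x+iy)\le|x|+\log(\pi\Lambda)\qquad(|y|\le h).\tag{22}$$

Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[a,b]$, vanishes outside $[a-1,b+1]$, and satisfies $\int|\chi''|\le C$. Put $\varphi(x+iy)=\chi(x)(1-|y|/h)_+$. As a distribution,
$$\Delta\varphi=\chi''(x)(1-|y|/h)_++\frac{\chi(x)}h\bigl(\delta_h+\delta_{-h}-2\delta_0\bigr)(y).$$
The identity $\varphi(c)=(2\pi)^{-1}\int\log|w-c|\,\Delta\varphi(dw)$ holds for every $c$, since it holds distributionally and both sides are continuous. Near the support of $\varphi$, the function $\log|f|$ is a finite sum of such logarithms plus a harmonic function. Hence
$$\#\{\text{zeros of }f\text{ in }[a,b]\}\le\sum_{f(c)=0}\varphi(c)=\frac1{2\pi}\int\log|f|\,\Delta\varphi.$$

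Take expectations. Fubini's theorem applies because $\mathbb E\bigl|\log|f|\bigr|$ is bounded on the support of $\varphi$. By (22), the term containing $\chi''$ is $O(\Lambda)$. By conjugation symmetry, (7), and (22), the other term is
$$\frac1{\pi h}\int\chi(x)\{v(x+ih)-v(x)\}\,dx\le\frac1{\pi h}\int_{a-1}^{b+1}\bigl(\lambda+\gamma|x|+\log\Lambda+C\bigr)\,dx.$$
Since $1/(\pi h)=2/\pi^2+O(1/\Lambda)$, the expected count is at most
$$\frac2{\pi^2}\int_a^b(\lambda+\gamma|x|)\,dx+O(\Lambda+L\log\Lambda).$$
Finally, $\log\Lambda=O(\log L)$ because $\lambda\le L^2$. $\square$

## C Matching Lower Bounds

### C.1 The oscillating center

*Proof of Lemma 4.* The function $q$ has positive real part on the disc. Thus $\zeta=x+iy$ has $|y|<\pi/2$, and $|1+e^{-\zeta}|\ge\max(1,e^{-x})$. In particular, the function $A$ in (12) is analytic and even, with real Taylor coefficients $a_j$. Also
$$|\operatorname{Im}\pi\Psi(\zeta)|=\frac{2|y|}\pi|\lambda+\gamma x|\le\lambda+\gamma|x|.$$
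Using $|\cos u|\le e^{|\operatorname{Im}u|}$ and $\gamma\le1$, we obtain
$$|A(z)|\le\Lambda^{18}e^{(1-\gamma)x+\gamma|x|}\min(1,e^{2x})\le\Lambda^{18}e^x=\Lambda^{-2}|q(z)|.$$
The mean of $|q|$ on the circle $|z|=1-1/(j+2)$ is $O(\log(j+2))$. Cauchy's formula therefore gives
$$|a_j|\le C\Lambda^{-2}\log(j+2).$$
Define
$$\widetilde A(t)=\sum_{j<d/2}a_jt^j,\qquad M(t)=\widetilde A(t)+t^d\widetilde A(1/t).$$
Then $\max_j|m_j|=O(1/\Lambda)$ and $M(t)=t^dM(1/t)$.

Suppose $|t|<1$ and $|w(t)|\le L-2\log\Lambda$. Then $1-|t|\ge e^{-|w(t)|}\ge\Lambda^2/d$, so
$$|M(t)-A(t)|\le C\sum_{j\ge d/2}(j+1)e^{-j\Lambda^2/d}\le Cd^2e^{-\Lambda^2/4}=o(e^{-\lambda}).\tag{23}$$

Let
$$\mathcal T_+=\{t\in(0,1):\zeta(t)\ge0,\ w(t)\le L-2\log\Lambda,\ \Psi(\zeta(t))\in\mathbb Z\}.$$
Let $\mathcal T$ be the union of the four chains $\pm\mathcal T_+$ and $\pm1/\mathcal T_+$. On $(-1,1)$ we have $q(t)=\cosh w(t)$. Hence
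$$\zeta(t)=|w(t)|-20\log\Lambda+O(1),\tag{24}$$
and $|\mathcal T|\le4(\Psi(L)+1)=O(\Lambda^2)$.

At points of $\pm\mathcal T_+$, the cosine in (12) alternates between $1$ and $-1$, and
$$|A(t)|\ge\tfrac14\Lambda^{20\gamma-2}e^{-\lambda}q(t)^{1-\gamma}\ge\tfrac18\Lambda^8e^{-\lambda+(1-\gamma)|w(t)|}.$$
By (23), $M$ alternates on these two chains and satisfies (11) there. The identity $M(t)=t^dM(1/t)$ handles the other two chains.

Finally, consider the part of $I\cap\{|w|\le L\}$ in one component of $\mathbb R\setminus\{0,\pm1\}$. If $|w|$ ranges from $a$ to $b$ on this part, its contribution to $W_\gamma(I)$ is $\Psi(b)-\Psi(a)$. The function $\Psi$ is increasing and $O(\Lambda)$-Lipschitz on $[0,L]$. The shift (24) and the two cutoffs in $\mathcal T_+$ move each endpoint by $O(\log\Lambda)$. This part therefore contains at least $\Psi(b)-\Psi(a)-O(\Lambda\log\Lambda)$ consecutive points of its chain. Summing over the four components proves the lemma. $\square$

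### C.2 Conditionally smooth noise

*Proof of Lemma 5.* Changing one coordinate within $[-1,1]$ changes $\|H\xi\|_\infty$ by at most two. The ratio of the largest to the smallest conditional density is therefore at most $e^{2\beta}$. The smallest is at most $1/2$, which proves the first claim.

Let $r'\le r$ be the rank of $H$. We may assume $r'\ge1$. Under the uniform law on the cube, $H\xi$ has an even log-concave density $p$ on the range of $H$, by Prékopa's theorem. In particular, $p$ is nonincreasing along rays from the origin.

Under the tilted law, $Y=H\xi$ has density proportional to $e^{-\beta\|y\|_\infty}p(y)$. Given the direction $u=Y/\|Y\|_\infty$, the radius has density proportional to
$$x^{r'-1}e^{-\beta x}p(xu),\qquad x>0.$$
This is a gamma density with mean $r'/\beta$, reweighted by a nonincreasing function. Such a reweighting cannot increase the mean. $\square$

## D Rectangle Potentials

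### D.1 One rectangle

**Lemma 12 (Rectangle potential).** *The measures $\rho_k$ and $\nu_k$ both have mass $4K^*(k)/\pi^2$. The potential*
$$g_k(z)=\int\log|z-u|\,d(\rho_k-\nu_k)(u)$$
*equals zero on $\mathbb R$, equals $K(k)/\pi$ on $\Gamma_k$, and lies between these values everywhere.*

*Proof.* The four zeros of $Q_k$ are the endpoints of the two arcs of $\Gamma_k$. By the Schwarz–Christoffel formula,
$$S(z)=\frac2\pi\int_0^zQ_k(u)^{-1/2}\,du$$
maps the unit disc onto a rectangle. Since $S$ is odd and real on the real axis, the rectangle is symmetric about both axes. Its horizontal sides are the images of the arcs of $\Gamma_k$. The substitution $r=\tan(\phi/2)$ gives
$$\int_0^1\frac{2\,dr}{\sqrt{(1+r^2)^2-4k^2r^2}}=K(k).$$
Using this identity for $k$ and for $\sqrt{1-k^2}$ shows that $S(i)=iK(k)/\pi$ and $S(1)=K^*(k)/\pi$.

On the closed disc, (13) equals $|S'||dz|/\pi$. It is also invariant under $z\mapsto1/\bar z$. Each of the two measures therefore has mass $2/\pi$ times the width of the rectangle, as claimed.

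Define $g=|\operatorname{Im}S|$ on the closed disc and $g(z)=g(1/\bar z)$ outside. This continuous function has the stated values and bounds. Its normal derivative vanishes on the arcs mapped to vertical sides, so reflection makes it harmonic off $\mathbb R\cup\Gamma_k$. The jump of its normal derivative is $2|S'|$ across $\mathbb R$ and $-2|S'|$ across $\Gamma_k$, where $|S'|=2/(\pi|Q_k|^{1/2})$. Thus $\Delta g=2\pi(\rho_k-\nu_k)$ away from the four endpoints.

The potential $g_k$ is continuous, because the densities are locally in $L^{3/2}$ and decay like $t^{-2}$. Equality of the masses and inversion symmetry give $g_k(1/\bar z)=g_k(z)$ and $g_k(0)=0$. Hence $g-g_k$ is bounded and harmonic off four points. It is therefore constant, and it vanishes at zero. $\square$

### D.2 The extremal measure

Let $\omega$ be the uniform probability measure on the unit circle. Since $|Q_k(e^{iy})|=4|\sin^2y-k^2|$, the measure $\int_0^1\nu_k\,dk$ has density
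$$\int_0^{|\sin y|}\frac{dk}{\pi^2\sqrt{\sin^2y-k^2}}=\frac1{2\pi}.$$
It therefore equals $\omega$. For $0<s\le1$, define the probability measure
$$\mu_s=\int_0^s\rho_k\,dk+\int_s^1\nu_k\,dk=\omega+\int_0^s(\rho_k-\nu_k)\,dk.$$
It places mass $\theta(s)$ on $\mathbb R$ and the remaining mass on $\Gamma_s$. Also $\mu_s\le\omega+\mu_1$, and direct integration gives
$$\frac{d\mu_1}{dt}=\frac1{\pi^2|t|}\operatorname{arsinh}\frac{2|t|}{|1-t^2|}=\frac{w(t)}{\pi^2t}.\tag{25}$$
This density is square integrable and is $O(t^{-2})$ at infinity, which justifies the uses of Fubini's theorem below.

The potential of $\mu_s$ is
$$V_s(z)=\int\log|z-u|\,d\mu_s(u)=\log^+|z|+\int_0^sg_k(z)\,dk.$$
Since $\Gamma_s\subseteq\Gamma_k$ for $k\le s$, Lemma 12 gives
$$V_s=\log^+|\cdot|\ \text{ on }\mathbb R,\qquad V_s=\tau(s)\ \text{ on }\Gamma_s,\qquad V_s\le\tau(s)\ \text{ on }|z|=1.\tag{26}$$

*Proof of Lemma 6.* Let $z_1,\dots,z_d$ be the roots. Constants integrate to zero against $\rho_s-\nu_s$, so Lemma 12 gives
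$$\begin{aligned}\int(\log|P|-dV_s)\,d(\rho_s-\nu_s)&=\sum_jg_s(z_j)-d\int g_s\,d\mu_s\\&\le\frac{K(s)}\pi\bigl\{d-N(\mathbb R)-d(1-\theta(s))\bigr\}.\end{aligned}$$
By (26), the left side equals
$$\frac{4K^*(s)}{\pi^2}\left\{\int U\,d\bar\rho_s-\int U\,d\bar\nu_s+d\,\tau(s)\right\}.$$
Rearranging gives (14). $\square$

### D.3 Discretization

*Proof of Lemma 7.* We use the chordal distance
$$[z,u]=\frac{|z-u|}{\sqrt{(1+|z|^2)(1+|u|^2)}}\le1.$$
The extended real line and the unit circle are great circles of the Riemann sphere. By (25) and inversion symmetry, $\omega+\mu_1$ has a square-integrable density with respect to spherical length on them. Cauchy–Schwarz gives, uniformly in $z$ and $s$,
$$\mu_s\{u:[z,u]\le r\}\le C\sqrt r.\tag{27}$$

Split $\mathbb R$ into $n$ intervals of $\mu_s$-mass $1/d$. Split the upper semicircle into $(d-n)/2$ arcs of that mass, and use their conjugates on the lower semicircle. In each of these $d$ cells, choose a point $z_j$ that bisects the mass, respecting conjugation. In each real cell, also mark the two quartiles.

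The polynomial $\prod_j(z-z_j)$ is real. It has opposite signs at the two quartiles of each real cell, since exactly one simple root lies between them.

Every arc of the extended real line joining a quartile to a real $z_j$, or to infinity, has mass at least $1/(4d)$. By (27), these chordal distances are at least $cd^{-2}$. In particular, every quartile satisfies $|t|\le Cd^2$. Each nonreal $z_j$ has angular distance at least $\pi/d$ from $\pm1$, because $\mu_s\le\omega$ on the circle. After decreasing $c$, every quartile is at chordal distance at least $\delta=cd^{-2}$ from every $z_j$.

Put $f_z(u)=\log\max([z,u],\delta)$. Along a great circle, $f_z$ is unimodal and has total variation at most $2\log(1/\delta)$. Comparing each point with its cell gives
$$\left|\sum_jf_z(z_j)-d\int f_z\,d\mu_s\right|\le4\log(1/\delta).$$
By (27), the truncation error satisfies
$$0\le d\int\bigl(f_z(u)-\log[z,u]\bigr)\,d\mu_s(u)\le Cd\int_0^\delta r^{-1/2}\,dr=O(1).$$
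Hence $\sum_j\log[z,z_j]\le d\int\log[z,u]\,d\mu_s(u)+O(L)$ for all $z$. At the quartiles, $f_z(z_j)=\log[z,z_j]$, so the reverse inequality also holds up to $O(L)$.

The terms involving $1+|z|^2$ are the same on both sides, and the other chordal factors do not depend on $z$. A positive multiple $M_0$ of $\prod_j(z-z_j)$ therefore satisfies
$$\log|M_0|\le dV_s+CL\ \text{ everywhere},\qquad\log|M_0|\ge dV_s-CL\ \text{ at the quartiles}.$$
Set $M=d^{-C}e^{-d\tau(s)}M_0$. By (26), $|M|\le1$ on the unit circle, so its coefficients lie in $[-1,1]$. Equation (26) also gives (15), with a larger constant. $\square$

### D.4 The probabilistic bounds

*Proof of Theorem 8.* On the unit circle, $U\le\log(d+1)$. Put $Z=-\lambda-\int U\,d\bar\rho_s$. Lemma 6 gives
$$N(\mathbb R)\le d\,\theta(s)+\frac{4K^*(s)}{\pi K(s)}\bigl\{\lambda+\log(d+1)+Z-d\,\tau(s)\bigr\}.$$
By (20) and Jensen's inequality, $\mathbb EZ\le1$ and $\mathbb Ee^{Z/2}\le2$.

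For (16), choose $s$ with $d\tau(s)=\lambda+\log(d+1)+1$ and take expectations. For (17), choose $d\tau(s)=\lambda+\log(d+1)+x$ and use $\mathbb P\{Z>x\}\le2e^{-x/2}$. If no such $s<1$ exists, the corresponding value of $\Phi$ is one and the claim is trivial.

For (18), let $n$ be the largest integer with $n\equiv d\pmod2$ and $n\le d\Phi((\lambda-C_1L)/d)$. We may assume $n\ge1$. The parameter $s$ in Lemma 7 then satisfies $d\tau(s)\le\lambda-C_1L$. With $m$ the coefficient vector from that lemma, take
$$\alpha_j=(1-e^{-\eta})m_j+e^{-\lambda}\xi_j,$$
where the $\xi_j$ are independent and uniform on $[-1,1]$. This law belongs to $\mathcal D_{1/2}$. The noise at $t$ is at most $(d+1)e^{-\lambda}\max(1,|t|)^d$ in absolute value. For large $C_1$, (15) shows that all $n$ sign changes survive. $\square$

## E The Uniform Formula and Its Consequences

*Proof of Theorem 1.* Suppose first that $\eta\le\lambda\le L^2$. Theorem 3 and (9) give
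$$\mathcal N_\gamma=\frac{4\gamma}{\pi^2}L^2+\frac8{\pi^2}\lambda L+O(\Lambda\log L).$$
By (4), $d\Phi(\lambda/d)=8\lambda L/\pi^2+O(\lambda\log L)$. The main term has order $\Lambda L$, which proves (5) in this range.

Now suppose $\lambda>L^2$. Concavity, monotonicity, and $\Phi(0)=0$ imply
$$|\Phi(x)-\Phi(y)|\le\Phi(|x-y|).\tag{28}$$
Theorem 8 and (4) therefore give $\mathcal N_\gamma=d\Phi(\lambda/d)+O(L^2)$. Since $d\Phi(\lambda/d)\ge d\Phi(L^2/d)\ge cL^3$, the relative error in (5) is $O(1/L)$. $\square$

*Proof of Corollary 10.* The proofs of (10) and (16) use the support only through (21). They therefore apply to $\alpha/2$, with $\lambda=\log(1/\sigma)+O(1)$ chosen to be at least one.

For the lower bound, use the centers constructed for $\gamma=1/2$ and $\lambda=1+\log(1/\sigma)$. When $\lambda\le L^2$, the Chebyshev argument of Section 4 changes only by a constant factor. When $\lambda>L^2$, we have $\max_j|\xi_j|\le d$ with probability $1-O(1/d)$, and the extra factor is absorbed into $C_1$. By (4) and (28), a bounded change in $\lambda$ changes the main term by $O(L)$. $\square$

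*Proof of Corollary 11.* Divide by $R$, so that the leading coefficient is $1/R\le1$. Equation (21) is unchanged. The proof of Lemma 2 is unchanged for $|z|\le1$, since it uses only the first $d$ coefficients. For $|z|>1$, apply it to $P(z)/z^{d-1}$, with $\alpha_{d-1}$ in place of $\alpha_0$. Thus Lemma 2 holds for $U(z)+\log^+|z|$.

In Appendix B, the extra term for the reversed polynomial is $\log|\coth(w/2)|$. Its integral against $|\Delta\varphi|$ is $O(1)$. In Appendix D, the substitution $|t|=e^x$ gives
$$\int\log^+|t|\,d\bar\rho_s=\frac1{2K^*(s)}\int_0^\infty\frac{x\,dx}{\sqrt{s^2+\sinh^2x}}\le\frac\pi4.$$
Hence (10) holds as stated, and (16) holds with $\lambda+1$ in place of $\lambda$. This proves the upper bounds.

For the lower bound with $\lambda\le L^2$, we correct the leading coefficient of the center. Put
$$B(z)=\exp\{(1-q(z))/\Lambda\}.$$
Then $B(0)=1$ and $|B|\le e^{1/\Lambda}$ on the disc. By Parseval's identity, every nonconstant Taylor coefficient is $O(\Lambda^{-1/2})$. On $\pm\mathcal T_+$ we have $q\ge\Lambda^{20}$, so $B=o(e^{-\lambda})$ there.

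Let $\widetilde B$ be the truncation of $B$ to degrees below $d/2$. Replace $M$ by
$$M(t)+(1/R-m_d)\,t^d\widetilde B(1/t).$$
The leading coefficient is now $1/R$, and all the others are $o(1)$. The bound on $B$ and the tail estimate in (23) show that the value at each $t\in\mathcal T$ changes by $o(e^{-\lambda})\max(1,|t|)^d$. Both constructions of Section 4 now apply, with noise on the first $d$ coefficients.

Finally, suppose $\lambda>L^2$ and $\kappa\le d^b$. Use the construction for (18) in degree $d-1$ and add $t^d/R$. In the original units, $1/R=2\kappa e^{-\lambda}$. At the endpoints in Lemma 7, the added term is therefore at most
$$Cd^{b+2}e^{-\lambda}\max(1,|t|)^{d-1}.$$
Increasing $C_1$ absorbs it. We obtain at least $d\Phi((\lambda-C_1L)/d)-3$ sign changes, and the proof of Theorem 1 applies. $\square$
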